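\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{mathrsfs}

\newcommand{\M}{\mathscr{M}}
\newcommand{\Ab}{\mathscr{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\TR}{\mathrm{TRACE}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\mainmatter

\title{On the Size of Approximately Trace Equivalent Abstractions of Markov Chains with Bounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Size of Approximately Trace Equivalent Abstractions}
\institute{}
\maketitle

\begin{abstract}
A labelled Markov chain with a Lipschitz transition density on a bounded $d$-dimensional domain has an $\eps$-bisimilar abstraction with $O(\eps^{-d})$ states. By a theorem of Bian and Abate, the $k$-step traces of the two models are then within total variation $1-(1-\eps)^k$, for all $k$. This work asks how many states are needed if only the guarantee on traces is retained. We show that for every chain with $q$ labels and a bounded transition density, $\exp(O(\sqrt{\ln q\,\ln(1/\eps)}))$ states suffice as $\eps\to0$. This is less than any power of $1/\eps$, and requires neither continuity nor a finite-dimensional state space. When the density is also bounded away from zero, we determine the worst-case growth up to polylogarithmic factors. For a given initial state it is $\exp\sqrt{\kappa\ln q\,\ln(1/\eps)}$, where $\kappa=2$ in general and $\kappa=2d/(d+2)$ in the Lipschitz case. In contrast, $\eps$-bisimulation can require $\Omega(\eps^{-d})$ states for such Lipschitz models, even with two labels.
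\end{abstract}

\section{Introduction}

Continuous-state Markov models are commonly verified through finite abstractions, whose size governs the cost of the subsequent model checking. Bian and Abate \cite{BA17} gave this approach a guarantee that covers all bounded linear-time properties at once. They proved that $\eps$-bisimilar states of a labelled Markov chain (LMC) are \emph{$(1-(1-\eps)^k)$-trace equivalent}: for every $k$, their distributions over traces of length $k+1$ are within total variation $1-(1-\eps)^k$. They also showed that gridding a model with a Lipschitz density yields an $\eps$-bisimilar abstraction. In dimension $d$ the grid has order $\eps^{-d}$ cells.

The guarantee speaks only of traces, while the $\eps$-bisimulation behind it also constrains branching behaviour. In this paper we ask how many states the guarantee itself requires. One might expect a better power of $1/\eps$. The answer turns out to be smaller than every power. Write $q$ for the number of labels and $\Lambda=\ln(1/\eps)$.

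First, suppose only that the transition densities are at most $C$ with respect to some probability measure. We prove that
\[
(Cq\Lambda)^{O(1)}\exp\sqrt{8\Lambda\ln q}
\]
states suffice (Theorem \ref{thm:general}). The abstraction is an ordinary time-homogeneous LMC and meets the bound $1-(1-\eps)^k$ at all horizons. Only its initial state depends on the concrete initial state. This covers all Lipschitz models on bounded domains, and on the unit cube the bound is polynomial in $d$ and in the Lipschitz constant.

Second, if the densities are also bounded away from zero, we find the exact constant in the exponent (Theorems \ref{thm:positive} and \ref{thm:tight}). Up to powers of $\Lambda$ and constants depending on the model, the worst-case number of states for a given initial state is $\exp\sqrt{\kappa\Lambda\ln q}$. Here $\kappa=2$ without a continuity assumption, and $\kappa=2d/(d+2)$ for Lipschitz densities in dimension $d$. For an abstraction shared by all initial states, $\kappa$ is replaced by $2\kappa$. Within the same Lipschitz class, $\eps$-bisimulation can require $\Omega(\eps^{-d})$ states (Theorem \ref{thm:bisim}).

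These results concern the number of states. We make no claim about the time needed to find the abstractions.

\smallskip

\noindent\textbf{Related Work. }
The closest work is \cite{BA17}, which builds on the $\eps$-bisimulation of \cite{DLT08} and on the uniform and adaptive grids of \cite{AKLP10,SA13}. Later work on approximate bisimulation includes the minimisation of finite LMCs \cite{KT21} and a comparison of the available notions \cite{SBKPQ24}. For dynamic programming with Lipschitz densities, Chow and Tsitsiklis \cite{CT89} prove lower bounds that are exponential in $d$, and Rust \cite{R97} avoids this dependence with random grids of size polynomial in $1/\eps$. Both concern the computation of value functions.

Approximation by finite hidden Markov models is studied in \cite{FGS10} for stationary processes and a prescribed number of states, and in \cite{KM09} for diffusions. Feng and Meng \cite{FM26} show that generators whose state is a deterministic function of the output need polynomially many states, even for two-state sources. Our abstractions are not restricted in this way. We know of no earlier subpolynomial bound for bounded or Lipschitz densities. A rate of the same shape occurs, in a different setting, for the bond dimension of one-dimensional quantum thermal states \cite{KAA21}.

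Several of our tools are classical. Finite hidden Markov models correspond to invariant polyhedral cones \cite{H65}, and signed weights can be absorbed into a positive background \cite{T69}. Projecting onto both input and output directions is standard in model reduction \cite{A05}. The $\epsilon$-net theorem \cite{HW87,BEHW89} has been used to approximate convex bodies by polytopes \cite{N19}. Our lower bounds use the rank argument of \cite{CP71}.

\smallskip

\noindent\textbf{Structure of this article. }
Section \ref{sec:prelim} recalls the models, and Section \ref{sec:size} defines the size of their abstractions. Section \ref{sec:main} presents the upper bounds and their tightness. Section \ref{sec:app} applies them to Lipschitz models and compares them with $\eps$-bisimulation, and Section \ref{sec:case} revisits the case study of \cite{BA17}. The Appendix gives complete proofs of the theorems that are sketched in the main text.

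\section{Preliminaries}\label{sec:prelim}

\subsection{Labelled Markov Chains}

\begin{definition}[LMC]
An LMC $\M=(S,\Sigma,\tau,L)$ consists of a measurable space $(S,\Sigma)$, a Markov kernel $\tau$ on it, and a measurable map $L:S\to\Ob$ into a finite set of $q\ge2$ labels.
\end{definition}

For a run $X_0,X_1,\dots$ with $X_0=s$, we denote by $P_k(s,\cdot)$ the distribution of the trace $L(X_0)\cdots L(X_k)$. We write $S_a=L^{-1}(a)$, and $\ind_a$ both for the indicator of $S_a$ and for multiplication by it.

\begin{definition}[Classes of kernels]\label{def:classes}
Let $\lambda$ be a probability measure on $(S,\Sigma)$. The LMC $\M$ is \emph{$C$-bounded} if $\tau(s,\cdot)\le C\lambda$ for all $s\in S$. We then write $f(s,\cdot)$ for the density of $\tau(s,\cdot)$ with respect to $\lambda$. A $C$-bounded LMC is
\begin{itemize}
\item \emph{positive} if, for some $c>0$, we have $\tau(s,\cdot)\ge c\lambda$ for all $s$;
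\item \emph{$d$-Lipschitz} if $S$ is a bounded Borel subset of $\mathbb R^d$ and, for some $K$, the densities can be chosen so that $|f(s,t)-f(s',t)|\le K\|s-s'\|$ for all $s,s',t$.
\end{itemize}
\end{definition}

\subsection{Approximate Bisimulation and Trace Equivalence}

\begin{definition}[\cite{DLT08,BA17}]
An \emph{$\eps$-bisimulation} is a symmetric relation $R_\eps$ on $S$ that maps measurable sets to measurable sets and satisfies, whenever $s_1R_\eps s_2$,
\[
L(s_1)=L(s_2),\qquad \tau(s_2,R_\eps(F))\ge\tau(s_1,F)-\eps\quad\text{for all }F\in\Sigma .
\]
States related by some $\eps$-bisimulation are \emph{$\eps$-bisimilar}. States $s_1,s_2$ are \emph{$(1-(1-\eps)^k)$-trace equivalent} if
\begin{equation}\label{eq:guarantee}
\TV\big(P_k(s_1,\cdot),P_k(s_2,\cdot)\big)\le1-(1-\eps)^k\qquad\text{for all }k\in\mathbb N,
\end{equation}
where $\TV(\mu,\mu')=\sup_F|\mu(F)-\mu'(F)|$.
\end{definition}

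States of different LMCs are compared in the disjoint union. By \cite[Theorem 4]{BA17}, $\eps$-bisimilar states satisfy \eqref{eq:guarantee}. Note that $1-(1-\eps)^k\le k\eps$.

\section{Trace Abstractions of LMCs}\label{sec:size}

We measure the cost of \eqref{eq:guarantee} in two ways, according to whether the initial state is known in advance.

\begin{definition}[Abstraction size]\label{def:size}
For $s\in S$, let $N(\M,s,\eps)$ be the least number of states of a finite LMC that has a state $(1-(1-\eps)^k)$-trace equivalent to $s$.

Let $N(\M,\eps)$ be the least number of states of a finite LMC $\Ab$ with the following property. For every $s\in S$ there is a distribution $\pi_s$ over the states of $\Ab$ such that a fresh state, with label $L(s)$ and successor distribution $\pi_s$, is $(1-(1-\eps)^k)$-trace equivalent to $s$.
\end{definition}

Clearly $N(\M,s,\eps)\le N(\M,\eps)+1$. With an abstraction of the second kind, a bounded property is model checked once on $\Ab$ for each possible initial label, and the answer for $s$ is an average under $\pi_s$. One could instead ask for every concrete state to be equivalent to a single abstract state. Theorem \ref{thm:bisim} shows that this would rule out any improvement on the order $\eps^{-d}$.

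Throughout, $0<\eps\le1/3$ and $\Lambda=\ln(1/\eps)$.

\section{Bounded Densities induce Abstractions of Subpolynomial Size}\label{sec:main}

This section contains the main results. The first needs no structure on the state space.

\begin{theorem}[Bounded densities]\label{thm:general}
There is an absolute constant $c_0$ such that every $C$-bounded LMC $\M$ with $q$ labels satisfies
\[
N(\M,\eps)\le(Cq\Lambda)^{c_0}\exp\sqrt{8\Lambda\ln q}.
\]
\end{theorem}

\begin{proof}[Sketch]
See Appendices \ref{app:lemmas} and \ref{app:general} for the details. Every function $x\mapsto P_k(x,\TR)$ has the form $\sum_a\ind_aTg_a$, where $T$ is the transition operator and the $g_a$ are functions of the same kind. Suppose that all these functions lie near a space of dimension $m$. Substituting the approximations multiplies the dimension by $q$. At little extra cost we may also add about $m$ leading singular directions of $T$. Since $T$ is Hilbert--Schmidt, this divides the error by about $\sqrt m$. The gain thus grows from round to round: after $\ell$ rounds the dimension is about $q^\ell$, and the error is about $q^{-\ell^2/4}$.

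It remains to turn a linear space into a Markov chain. An $\epsilon$-net provides a finite set of states on which most of the mass of any transition can be placed, without changing its integrals over that space. The remaining mass is advanced by one concrete step and treated again, and the abstraction stores the labels that it then has to emit. This gives an error linear in $k$. Rare restarts improve it to $1-(1-\eps)^k$. \qed
\end{proof}

For positive kernels the number of states can be kept proportional to the dimension of the linear space.

\begin{theorem}[Positive densities]\label{thm:positive}
Let $\M$ be a $C$-bounded, positive LMC with $q$ labels. Put $\kappa=2$, or $\kappa=2d/(d+2)$ if $\M$ is $d$-Lipschitz. There is a constant $c_{\M}$ such that, for all $s$ and $\eps$,
\begin{align*}
N(\M,s,\eps)&\le c_{\M}\sqrt\Lambda\,\exp\sqrt{\kappa\Lambda\ln q},\\
N(\M,\eps)&\le c_{\M}\sqrt\Lambda\,\exp\sqrt{2\kappa\Lambda\ln q}.
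\end{align*}
\end{theorem}

\begin{proof}[Sketch]
We project the evolution of densities orthogonally onto a finite-dimensional space $W$. Positivity and the Hilbert--Schmidt property yield an invariant cone with $2\dim W+O(1)$ generators, and hence a finite LMC that realises the projected dynamics exactly. If the initial state is known, $W$ can approximate both the probabilities of future traces and the densities reached along past traces. The two approximation errors then multiply, which halves the constant. Appendix \ref{app:positive} has the details. \qed
\end{proof}

All the exponents in Theorem \ref{thm:positive} are optimal. Moreover, a single model witnesses this for all small $\eps$.

\begin{theorem}[Tightness]\label{thm:tight}
Let $q\ge2$, $d\ge1$, $0<c<1<C$, $K>0$ and $\kappa\in\{2,\,2d/(d+2)\}$. There are an LMC $\M$ on $[0,1]^d$, with $q$ labels and a Lebesgue density $c\le f\le C$, a state $s_0$ and a constant $b$ such that, for all sufficiently small $\eps$,
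\begin{align*}
N(\M,s_0,\eps)&\ge\Lambda^{-b}\exp\sqrt{\kappa\Lambda\ln q},\\
N(\M,\eps)&\ge\Lambda^{-b}\exp\sqrt{2\kappa\Lambda\ln q}.
\end{align*}
When $\kappa=2d/(d+2)$, the density is $K$-Lipschitz in each argument.
\end{theorem}

\begin{proof}[Sketch]
We perturb the uniform kernel by bumps arranged in levels, with $q^j$ bumps at level $j$. Consecutive levels are joined by an orthogonal matrix with uniformly small entries. The probabilities of $q^\ell$ different traces are then linearly independent functions of the initial state, with a margin of about $q^{-\ell^2/(2\kappa)}$. In an LMC with fewer than $q^\ell$ states they are dependent. The construction is in Appendix \ref{app:tight}. \qed
\end{proof}

\section{Application to Lipschitz Continuous-State LMCs}\label{sec:app}

We return to the models that are gridded in \cite[Theorem 8]{BA17}. Their densities need not be bounded with respect to Lebesgue measure, but another reference measure always works.

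\begin{theorem}\label{thm:lipschitz}
Let $\M$ be an LMC on a bounded Borel set $S\subseteq\mathbb R^d$ with diameter $D$ and volume $V$. Suppose that $\tau(s,\cdot)$ has a Lebesgue density $p(s,\cdot)$ that is $K$-Lipschitz in $s$, with $K>0$. Then Theorem \ref{thm:general} applies with $C=1+KDV$. If also $\inf p>0$, then Theorem \ref{thm:positive} applies with $\kappa=2d/(d+2)$.
\end{theorem}

\begin{proof}
Fix $s_0\in S$ and let $\lambda$ have Lebesgue density $(p(s_0,t)+KD)/C$. This is a probability measure, and
\[
f(s,t)=\frac{C\,p(s,t)}{p(s_0,t)+KD}\le C
\]
is $(C/D)$-Lipschitz in $s$. Since $p(s_0,t)\le p(s,t)+KD$, a lower bound $p\ge p_0>0$ gives $f\ge Cp_0/(p_0+2KD)$. \qed
\end{proof}

On the unit cube $C=1+K\sqrt d$, so the dimension enters only through a polynomial factor. No such saving is possible for $\eps$-bisimulation, whether or not the abstraction comes from a partition.

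\begin{theorem}\label{thm:bisim}
For each $d\ge1$ there is a positive $d$-Lipschitz LMC $\M$ on $[0,1]^d$, with two labels, such that a finite LMC $\Ab$ has $\Omega(\eps^{-d})$ states whenever
\begin{enumerate}
\item[(i)] some state of $\M$ is $\eps$-bisimilar to a state of $\Ab$, or
\item[(ii)] every state of $\M$ is $(1-(1-\eps)^k)$-trace equivalent to a state of $\Ab$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $x_0(t)=1$ if $|t_1-\frac12|<\frac14$ and $x_0(t)=-1$ otherwise, and take $L=x_0$. Put $x_i(t)=\sqrt{12}\,(t_i-\frac12)$ for $1\le i\le d$. The functions $1,x_0,\dots,x_d$ are orthonormal for Lebesgue measure. With $\beta=1/(6d)$, define
\[
f(s,t)=1+\beta\sum_{i=1}^dx_i(s)\,x_{i-1}(t)\in[\tfrac12,\tfrac32].
\]
From $s$, the expected label at time $i\le d$ is $\beta^ix_i(s)$. If $s$ and $s'$ satisfy \eqref{eq:guarantee} with the same abstract state, then $\beta^i|x_i(s)-x_i(s')|\le4d\eps$ for $1\le i\le d$. The concrete states equivalent to a given abstract state therefore lie in a cube of volume $O(\eps^d)$. This settles (ii).

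In case (i), let $R_\eps$ be an $\eps$-bisimulation relating $s_0$ to an abstract state, and let $F$ be the set of all abstract states. Then $\tau(s_0,R_\eps(F))\ge1-\eps$, so $R_\eps(F)\cap S$ has volume at least $\frac23(1-\eps)$. By \cite[Theorem 4]{BA17}, this set is covered by the cubes above. \qed
\end{proof}

\section{Case Study}\label{sec:case}

\noindent\textbf{Concrete Model. }
The weather model of \cite[Section 6]{BA17} has states $(r,h)\in\{0,1\}\times[0,1)$, labelled by $r$. The next value of $r$ is $1$ with probability $p=(r+3h)/4$. The next value of $h$ is then uniform on $[0,\frac{1+h}2)$, and otherwise it is uniform on $[\frac h2,1)$.

\smallskip

\noindent\textbf{Size of the Abstract Model. }
The density is discontinuous and has zeros, but Theorem \ref{thm:general} applies directly. With respect to the uniform distribution, its non-zero values are $4p/(1+h)\le2$ and $2(1-p)/(1-h/2)\le2$. Hence $C=q=2$ and
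\[
N(\M,\eps)=O\big(\exp(2.36\sqrt{\Lambda})\big).
\]
On the other hand, concrete states that are $\eps$-bisimilar to a common abstract state have the same $r$, and values of $h$ within $8\eps/3$. They receive probability at most $8\eps/3$ in one step. As in Theorem \ref{thm:bisim}, every $\eps$-bisimilar abstraction thus has at least $3(1-\eps)/(8\eps)$ states. The comparison is asymptotic, and we do not claim a saving at the precision used in \cite{BA17}.

\section{Conclusions and Extensions}

For LMCs with finitely many labels and bounded densities, the linear-time guarantee of $\eps$-bisimulation can be met with subpolynomially many states, although $\eps$-bisimulation itself cannot in general. For positive densities we have found the worst-case growth up to polylogarithmic factors.

When densities may vanish, the exact constant remains open. For $N(\M,\eps)$ over $C$-bounded models with $C>1$, our results place the worst-case constant under the square root between $4$ and $8$. It would also be useful to compute the abstractions efficiently for structured kernels, and to extend the bounds to labelled MDPs.

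\appendix

\section{Lemmas for Theorems \ref{thm:general} and \ref{thm:positive}}\label{app:lemmas}

Let $\M$ be $C$-bounded, so that $C\ge1$. Unless otherwise marked, norms, inner products and distances of functions are those of the real space $\Hs=L^2(\lambda)$. The transition operator is
\[
Tg(s)=\int g(t)\,\tau(s,\mathrm dt)=\langle f(s,\cdot),g\rangle .
\]
We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Let $\theta=\frac12$, or $\theta=\frac12+\frac1d$ when we use that $\M$ is $d$-Lipschitz. Thus $\theta=1/\kappa$.

\begin{lemma}\label{lem:singular}
We have $\sup_s|Tg(s)|\le\sqrt C\|g\|$ and $\|T\|_{\HS}\le\sqrt C$. There are an integer $B$ and subspaces $Y_j,Y_j^*\subseteq\Hs$ of dimension at most $Bq^{j+1}$, for $j\ge0$, such that
\[
\dist(Tg,Y_j),\ \dist(T^*g,Y_j^*)\ \le\ q^{-1/2-\theta j}\|g\|\qquad\text{for all }g\in\Hs .
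\]
For $\theta=\frac12$ one can take $B=\lceil C\rceil$.
\end{lemma}

\begin{proof}
The first bound follows from $\|f(s,\cdot)\|^2\le C$. For orthonormal $e_1,\dots,e_n$, Bessel's inequality gives $\sum_i(Te_i(s))^2\le C$. Integrating over $s$ yields $\|T\|_{\HS}^2\le C$, and hence $\sigma_n(T)\le(C/n)^{1/2}$.

In the Lipschitz case, partition $S$ into at most $n$ Borel sets of diameter $O(n^{-1/d})$. Let $T_0g(s)$ be the value of $Tg$ at a fixed representative of the cell of $s$. Then $T_0$ has rank at most $n$, and the same argument gives $\|T-T_0\|_{\HS}=O(n^{-1/d})$. Therefore $\sigma_{2n}(T)\le\sigma_n(T-T_0)=O(n^{-1/2-1/d})$.

In both cases $\sigma_{n+1}(T)\le(B/n)^\theta$ for a suitable $B$ and all $n\ge1$. Let $Y_j$ and $Y_j^*$ be spanned by the first $Bq^{j+1}$ left and right singular vectors of $T$, or by all of them if there are fewer. The distances are then at most $q^{-\theta(j+1)}\|g\|$, and $\theta\ge\frac12$. \qed
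\end{proof}

Let $\G$ be the set of all functions $x\mapsto P_k(x,\TR)$, with $k\ge0$ and $\TR\subseteq\Ob^{k+1}$. It contains the constants $0$ and $1$. Put
\[
\delta_\ell=q^{-\theta\ell(\ell-1)/2},\qquad\text{so that }\delta_0=1\text{ and }\delta_{j+1}=q^{-\theta j}\delta_j .
\]

\begin{lemma}\label{lem:width}
For each $\ell\ge0$ the following hold.
\begin{enumerate}
\item[(a)] There is a subspace $U_\ell\subseteq\Hs$ of dimension at most $B\ell q^{\ell+1}$ such that $\dist(g,U_\ell)\le\delta_\ell$ for all $g\in\G$.
\item[(b)] There is a space $\bar U_\ell\ni1$ of bounded measurable functions, of dimension at most $1+B\ell q^{\ell+2}$, such that each $g\in\G$ is within $\sqrt C\delta_\ell$ of $\bar U_\ell$ in the supremum norm on $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Conditioning on the first step writes each $g\in\G$ as
\begin{equation}\label{eq:recursion}
g=\sum_{a\in\Ob}\ind_aTg_a,\qquad g_a\in\G .
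\end{equation}
Set $U_0=\{0\}$ and $U_{j+1}=\sum_a\ind_a(TU_j+Y_j)$. We prove (a) by induction, the case $\ell=0$ being clear. First,
\[
\dim U_{j+1}\le q\,(Bjq^{j+1}+Bq^{j+1})=B(j+1)q^{j+2}.
\]
Next, write $g_a=u_a+e_a$ with $u_a\in U_j$ and $\|e_a\|\le\delta_j$. By Lemma \ref{lem:singular}, $Te_a=y_a+r_a$ with $y_a\in Y_j$ and $\|r_a\|\le q^{-1/2}\delta_{j+1}$. Hence $g-\sum_a\ind_ar_a\in U_{j+1}$, and $\|\sum_a\ind_ar_a\|^2\le\sum_a\|r_a\|^2\le\delta_{j+1}^2$.

For (b), take $\bar U_\ell=\spn\{1\}+\sum_a\ind_aTU_\ell$. The claim follows from \eqref{eq:recursion}, part (a) and the first bound of Lemma \ref{lem:singular}. \qed
\end{proof}

Write $\mu_k^\nu$ for the distribution of the first $k$ labels of $\M$ under the initial distribution $\nu$, and $\hat\mu_k^\pi$ for the corresponding distribution in a finite LMC $\Ab$. We say that $\Ab$ \emph{tracks $\nu$ with error $\delta$} if there is a distribution $\pi$ with $\TV(\mu_k^\nu,\hat\mu_k^\pi)\le k\delta$ for all $k$. This is vacuous for $k\ge1/\delta$, while \eqref{eq:guarantee} constrains every horizon. The next lemma bridges the difference. Put
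\begin{equation}\label{eq:deltastar}
n=\Big\lceil\frac4\eps\ln\frac{16qC}\eps\Big\rceil,\qquad\delta_*=\frac1{4Cn}.
\end{equation}

\begin{lemma}\label{lem:restart}
Suppose that $\Ab$ has $N$ states and tracks $\lambda$ with error $\delta_*$. If it also tracks $\tau(s,\cdot)$ with error $\delta_*$, then $N(\M,s,\eps)\le N+q+1$. If it does so for every $s$, then $N(\M,\eps)\le N+q$.
\end{lemma}

\begin{proof}
Let $\pi_\lambda$ and $\pi_s$ be the tracking distributions, and let $\eta=\eps/4$. For each $a\in\Ob$ add a state $z_a$ with label $a$ and successor distribution $\pi_\lambda$. Let $u$ be uniform on the new states. Now replace every successor distribution $\pi$, and also $\pi_s$, by $(1-\eta)\pi+\eta u$. The resulting LMC $\Ab'$ does not depend on $s$.

Let $p_k=\mu_k^{\tau(s,\cdot)}$, and let $p_k'$ be the distribution of the first $k$ labels of $\Ab'$ under the modified $\pi_s$. The quantity
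\[
\omega_k=\sum_w\min\{p_k(w),p'_k(w)\}=1-\TV(p_k,p'_k)
\]
is non-increasing in $k$. We must show that $\omega_k\ge(1-\eps)^k$.

Let $k\le n$. Then $p'_k\ge(1-\eta)^k\hat\mu_k^{\pi_s}$. As $k\delta_*\le\frac14$ and $\delta_*\le\eps/16$,
\[
\omega_k\ge(1-\eta)^k(1-k\delta_*)\ge(1-\eta)^ke^{-2k\delta_*}\ge(1-\eps)^k .
\]

For $k>n$, put $\rho=\mu_n^\lambda$ and $\hat\rho=\hat\mu_n^{\pi_\lambda}$. Call a block $aw$, with $a\in\Ob$ and $w\in\Ob^n$, \emph{good} if $\hat\rho(w)\ge\rho(w)/2$. The words $w$ that violate this inequality have total $\rho$-probability at most $2\TV(\rho,\hat\rho)\le1/(2C)$.

From any concrete state, the distribution two steps later is at most $C\lambda$. So the next block ends in $w$ with probability at most $C\rho(w)$, and it is good with probability at least $\frac12$. From any state of $\Ab'$, and also initially, the next block is $aw$ with probability at least $(\eta/q)(1-\eta)^n\hat\rho(w)$.

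Consequently, the words consisting of $j$ good blocks have total concrete probability at least $2^{-j}$. Each of them has abstract probability at least $\gamma^j$ times its concrete probability, where $\gamma=\eta(1-\eta)^n/(2qC)\le1$. Thus $\omega_{j(n+1)}\ge(\gamma/2)^j$. By \eqref{eq:deltastar},
\[
\frac\gamma2=(1-\eta)^n\frac{\eps}{16qC}\ge(1-\eta)^ne^{-n\eta}\ge(1-\eta)^{2n}.
\]
Taking $j=\lceil k/(n+1)\rceil\le2k/n$ gives $\omega_k\ge(1-\eta)^{4k}\ge(1-\eps)^k$. \qed
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

We use two published facts. If $U$ is an $m$-dimensional space of real functions, then the family of sets $\{u<0\}$, $u\in U$, has VC dimension at most $m$ \cite{D78}. If a countable family of measurable sets has VC dimension at most $m$, where $m\ge1$, and if $0<\rho\le1$, then some set of $O((m/\rho)\ln(2/\rho))$ points meets every member of $\lambda$-probability greater than $\rho$ \cite{HW87,BEHW89}. The implied constant is absolute.

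Write $|\nu|$ for the mass of a finite non-negative measure $\nu$, and call $\nu$ \emph{admissible} if $\nu\le C|\nu|\lambda$.

\begin{lemma}\label{lem:cubature}
Let $U\ni1$ be an $m$-dimensional space of bounded measurable functions on $S$, and let $0<\eta<1$. There is a set $X\subseteq S$ of size $O((mC/\eta)\ln(2C/\eta))$ with the following property. Every admissible $\nu$ is a sum $\nu'+\nu''$ of non-negative measures such that $|\nu''|\le\eta|\nu|$ and, for some non-negative measure $\hat\nu$ on $X$,
\[
\int u\,\mathrm d\nu'=\sum_{x\in X}\hat\nu(x)u(x)\qquad\text{for all }u\in U .
\]
\end{lemma}

\begin{proof}
Apply the two facts with $\rho=\eta/C$ to a countable subset $U'$ of $U$ that is dense in the supremum norm. The resulting set $X$ meets $\{u<0\}$ whenever $u\in U$ and $\lambda(u<0)>\rho$. Indeed, $\lambda(u<-2t)>\rho$ for some $t>0$, and some $u'\in U'$ satisfies $u\le u'\le u+2t$.

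We may assume $|\nu|=1$. In the dual of $U$, consider the functionals $u\mapsto\int uh\,\mathrm d\nu$ with $0\le h\le1$ and $\int h\,\mathrm d\nu\ge1-\eta$. They form a compact convex set, since these $h$ form a weakly compact convex subset of $L^2(\nu)$. We must show that this set meets the closed cone generated by the evaluations at the points of $X$.

If it does not, strict separation gives $u\in U$ with $u\ge0$ on $X$ and $\int uh\,\mathrm d\nu<0$ for all such $h$. But then $\lambda(u<0)\le\rho$, so $\nu(u<0)\le\eta$. Taking for $h$ the indicator of $\{u\ge0\}$ gives a contradiction. \qed
\end{proof}

\noindent\textbf{Main Proof. }
Take $\theta=\frac12$ and $Q=\ln q$. For a parameter $E\ge1$, to be fixed later, put
\[
J=\sqrt{QE/2},\qquad\eta=e^{-J},\qquad R=\lceil E/J\rceil .
\]
For $0\le r<R$ let $y_r=E-rJ>0$ and $\ell_r=\lceil2\sqrt{y_r/Q}\rceil+1$, so that $\delta_{\ell_r}\le e^{-y_r}$. Let $X_r$ be the set given by Lemma \ref{lem:cubature} for $\bar U_{\ell_r}$ and $\eta$.

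\smallskip
\noindent\emph{The abstraction.}
The states of $\Ab$ are the pairs $(w,x)$ such that $w\in\Ob^*$, $|w|\le r$ and $x\in X_r$ for some $r<R$. A state $(aw,x)$ has label $a$ and moves to $(w,x)$. A state $(\emptyset,x)$, where $\emptyset$ is the empty word, has label $L(x)$ and successor distribution $\pi_{\tau(x,\cdot)}$.

Here $\pi_\nu$ is defined for every admissible probability measure $\nu$, as follows. Start with $\nu_\emptyset=\nu$. For $|w|=r<R$, use Lemma \ref{lem:cubature} to obtain $\nu_w=\nu'_w+\nu''_w$ and a measure $\hat\nu_w$ on $X_r$, and set
\[
\nu_{wa}=\int_{S_a}\tau(x,\cdot)\,\nu''_w(\mathrm dx).
\]
These measures are again admissible, and $\sum_{|w|=r}|\nu_w|\le\eta^r$. Let $\pi_\nu$ give mass $\hat\nu_w(x)$ to $(w,x)$. Since $|\hat\nu_w|=|\nu'_w|$, the missing mass is $\sum_{|w|=R}|\nu_w|\le\eta^R$. We assign it to an arbitrary state.

\smallskip
\noindent\emph{The error.}
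Fix $\TR\subseteq\Ob^k$. Let $g_w(x)$ be the probability that $w$, followed by the concrete trace from $x$, has its first $k$ letters in $\TR$. Then $g_w\in\G$, and $g_w=Tg_{wa}$ on $S_a$. Unfolding the definition of the $\nu_w$ gives
\[
\mu_k^\nu(\TR)=\sum_{|w|<R}\int g_w\,\mathrm d\nu'_w+\sum_{|w|=R}\int g_w\,\mathrm d\nu_w .
\]
For $|w|=r<R$, the function $g_w$ is uniformly within $\sqrt Ce^{-y_r}$ of $\bar U_{\ell_r}$, on which $\nu'_w$ and $\hat\nu_w$ have the same integrals. Hence
\begin{align*}
\Big|\mu_k^\nu(\TR)-\sum_{w,x}\pi_\nu(w,x)g_w(x)\Big|
&\le\sum_{r<R}2\sqrt Ce^{-y_r}\eta^r+\eta^R\\
&\le(2R\sqrt C+1)e^{-E}=:\delta .
\end{align*}
Let $e_k=\sup_\nu\TV(\mu_k^\nu,\hat\mu_k^{\pi_\nu})$, over admissible probability measures $\nu$. This sequence is non-decreasing, and $e_0=0$. From $(w,x)$ the abstraction emits $wL(x)$ and continues from $\pi_{\tau(x,\cdot)}$. Its probability of $\TR$ thus differs from $g_w(x)$ by at most $e_{k-1}$. So $e_k\le\delta+e_{k-1}$, and $\Ab$ tracks $\lambda$ and every $\tau(s,\cdot)$ with error $\delta$.

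\smallskip
\noindent\emph{The size.}
Put $Z=Cq\Lambda\ge2$. All implied constants below are absolute. We have $\delta_*\ge\eps Z^{-O(1)}$ and $R\le3\sqrt E$. So $E=\Lambda+b\ln Z$, with a large enough absolute constant $b$, ensures $\delta\le\delta_*$. Since $q^{\ell_r}\le q^2\exp(2\sqrt{Qy_r})$, Lemmas \ref{lem:width} and \ref{lem:cubature} bound the number of states by
\[
\sum_{r<R}2q^r|X_r|\le Z^{O(1)}\max_{r<R}\exp\big(rQ+J+2\sqrt{Qy_r}\big).
\]
Now $r=(E-y_r)/J$ and $2\sqrt{Qy_r}\le Qy_r/J+J$. The exponent is therefore at most $QE/J+2J=\sqrt{8QE}$. As $Q\le\ln Z$, this is at most $\sqrt{8Q\Lambda}+\sqrt{8b}\,\ln Z$. Lemma \ref{lem:restart} completes the proof. \qed

\section{Proof of Theorem \ref{thm:positive}}\label{app:positive}

Let $c\lambda\le\tau(s,\cdot)\le C\lambda$ for all $s$, where $0<c\le1$. Call $\langle\phi,1\rangle$ the \emph{mass} of $\phi\in\Hs$. The adjoint $A=T^*$ advances densities by one step. It preserves mass, and
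\begin{equation}\label{eq:sandwich}
c\langle\phi,1\rangle\le A\phi\le C\langle\phi,1\rangle\qquad\text{whenever }\phi\ge0 .
\end{equation}
Put $A_a=A\ind_a$, and $A_w=A_{w_k}\cdots A_{w_1}$ for $w\in\Ob^k$. If $\phi$ is a probability density, then $\mu_k^{\phi\lambda}(w)=\langle A_w\phi,1\rangle$. More generally, for every $k\ge0$ and $\TR\subseteq\Ob^k$ there is $g\in\G$ with
\begin{equation}\label{eq:duality}
\sum_{w\in\TR}\langle A_w\phi,1\rangle=\langle\phi,g\rangle\qquad\text{for all }\phi\in\Hs .
\end{equation}

\begin{lemma}\label{lem:cone}
There are a bounded set $\mathcal D\subseteq\Hs$ of functions of mass one, containing $1$ and every $f(s,\cdot)$, a finite-dimensional space $W_0\ni1$, and an integer $r$, with the following property. For every finite-dimensional space $W\supseteq W_0$, with orthogonal projection $\Pi$, there is a set $\Phi\subseteq\mathcal D$ of size at most $r+2\dim W$ such that $\Pi A_a\phi$ is a non-negative combination of $\Phi$ for all $\phi\in\mathcal D$ and $a\in\Ob$.
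\end{lemma}

\begin{proof}
If $\lambda(S_a)=0$ then $A_a=0$, so we disregard such labels. Let $\lambda_*$ be the least of the remaining values $\lambda(S_a)$. Define $\mathcal D=\mathcal D_1\cup\mathcal D_2$, where
\begin{align*}
\mathcal D_1&=\{\phi\mid\langle\phi,1\rangle=1,\ c/2\le\phi\le2C\},\\
\mathcal D_2&=\{1+e\mid\langle e,1\rangle=0,\ \|e\|\le\eta\}.
\end{align*}
The members of $\mathcal D_2$ may take negative values. We fix $\eta>0$ so small that, for all $\phi\in\mathcal D$ and all $a$, the mass $m=\langle\ind_a\phi,1\rangle$ satisfies
\begin{equation}\label{eq:inside}
m\ge c\lambda_*/2,\qquad 3c/4\le A_a\phi/m\le3C/2 .
\end{equation}
On $\mathcal D_1$ this follows from \eqref{eq:sandwich}. On $\mathcal D_2$ it holds for small $\eta$, because $|m-\lambda(S_a)|\le\eta$ and, by \eqref{eq:sandwich}, $|A_ae|\le C\eta$ almost everywhere.

Let $\mathcal X$ be the set of all the functions $\ind_a\phi/m$. They have mass one, and their norms are bounded by some $\beta$. It suffices to represent $\Pi Ax$ for $x\in\mathcal X$. Fix $\xi>0$ with $2\xi(\sqrt C+2\beta)\le c\eta/4$. As $A$ is Hilbert--Schmidt, there is an orthogonal projection $P$ of finite rank with $\|A(I-P)\|_{\HS}\le\xi$. Choose $x_1,\dots,x_r\in\mathcal X$ such that every $x\in\mathcal X$ satisfies $\|P(x-x_i)\|\le\xi$ for some $i$. For this $i$ we have $A(x-x_i)=Fz$, where
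\[
F=\xi AP+2\beta A(I-P),\qquad z=\frac{P(x-x_i)}\xi+\frac{(I-P)(x-x_i)}{2\beta}.
\]
Here $\|z\|\le2$ and $\|F\|_{\HS}\le\xi(\sqrt C+2\beta)$. Put $W_0=\spn\{1,Ax_1,\dots,Ax_r\}$.

Given $W\supseteq W_0$, let $\Pi_0$ be the orthogonal projection onto the functions of mass zero in $W$. Let $e_j$ be the left singular vectors of $\Pi_0F$ with non-zero singular value. There are fewer than $\dim W$ of them, and they do not depend on $x$. Since $Fz$ has mass zero and $1\in W$, we have $\Pi Fz=\Pi_0Fz$. The singular value decomposition and the Cauchy--Schwarz inequality give
\[
\Pi Ax=Ax_i+\sum_jt_je_j,\qquad\sum_j|t_j|\le\|F\|_{\HS}\|z\|\le c\eta/4 .
\]
By \eqref{eq:inside}, the function $p_i=(Ax_i-c/4)/(1-c/4)$ lies in $\mathcal D_1$. Finally,
\[
\Pi Ax=\Big(1-\frac c4\Big)p_i+\sum_j\frac{|t_j|}\eta\big(1+\eta\,\mathrm{sign}(t_j)\,e_j\big)+\Big(\frac c4-\sum_j\frac{|t_j|}\eta\Big)\cdot1 .
\]
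So we may take for $\Phi$ the functions $p_i$, $1$ and $1\pm\eta e_j$. \qed
\end{proof}

\noindent\textbf{Main Proof. }
Implied constants now depend on $\M$, but not on $s$, $\ell$ or $\eps$. Let $\ell\ge1$, and let $W\supseteq W_0+U_\ell$ be a finite-dimensional space, to be specified below. Put $\hat A_a=\Pi A_a$ and $\hat A_w=\hat A_{w_k}\cdots\hat A_{w_1}$.

\smallskip
\noindent\emph{The abstraction.}
For $\phi\in\mathcal D$, use Lemma \ref{lem:cone} to write
\[
\hat A_a\phi=\sum_{\psi\in\Phi}\pi_\phi(a,\psi)\,\psi,\qquad\pi_\phi(a,\psi)\ge0 .
\]
Both $\Pi$ and $A$ preserve mass, so $\pi_\phi$ is a probability distribution on $\Ob\times\Phi$. Let $\Ab$ be the LMC on $\Ob\times\Phi$ in which $(a,\psi)$ has label $a$ and successor distribution $\pi_\psi$. It has $O(\dim W)$ states.

By induction on $k\ge1$, for $w\in\Ob^k$ we have $\hat A_w\phi=\sum_\psi\alpha_{w,\psi}\psi$, where $\alpha_{w,\psi}$ is the probability that $\Ab$, started in $\pi_\phi$, emits $w$ and ends in $(w_k,\psi)$. With $b=\sup_{\phi\in\mathcal D}\|\phi\|$, it follows for all $k\ge0$ that
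\begin{equation}\label{eq:stable}
\hat\mu_k^{\pi_\phi}(w)=\langle\hat A_w\phi,1\rangle,\qquad\sum_{w\in\Ob^k}\|\hat A_w\phi\|\le b .
\end{equation}

\smallskip
\noindent\emph{The error.}
Let $\phi\in\mathcal D$ be a probability density. Telescoping gives
\[
A_w-\hat A_w=\sum_{w=uav}A_v(I-\Pi)A_a\hat A_u ,
\]
where the sum runs over the factorisations with $a\in\Ob$. Sum over $w\in\TR\subseteq\Ob^k$, and apply \eqref{eq:duality} to the sum over $v$. For suitable $g_{ua}\in\G$ we obtain
\[
\mu_k^{\phi\lambda}(\TR)-\hat\mu_k^{\pi_\phi}(\TR)=\sum_{|u|<k}\sum_a\big\langle(I-\Pi)A_a\hat A_u\phi,\ (I-\Pi)g_{ua}\big\rangle .
\]
By Lemma \ref{lem:width}(a), $\|(I-\Pi)g_{ua}\|\le\delta_\ell$. So $\Ab$ tracks $\phi\lambda$ with error $\delta_\ell\sup_t\Delta_t(\phi)$, where
\[
\Delta_t(\phi)=\sum_{u\in\Ob^t}\sum_a\dist(A_a\hat A_u\phi,W).
\]
Note also that $\ln(1/\delta_*)=\Lambda+O(\ln(2\Lambda))$.

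\smallskip
\noindent\emph{All initial states.}
Take $W=W_0+U_\ell$, of dimension $O(\ell q^\ell)$. By \eqref{eq:stable} and $\|A_a\|\le\sqrt C$, we have $\Delta_t(\phi)\le q\sqrt Cb$. Thus $\Ab$ tracks $\lambda$ and every $\tau(s,\cdot)$ with error $O(q^{-\theta\ell(\ell-1)/2})$. This is at most $\delta_*$ for some $\ell=\sqrt{2\kappa\Lambda/\ln q}+O(1)$. Lemma \ref{lem:restart} gives the bound on $N(\M,\eps)$.

\smallskip
\noindent\emph{A given initial state.}
Define
\[
V_0=\spn\{1,f(s,\cdot)\},\qquad V_{j+1}=Y_j^*+\sum_aA_aV_j .
\]
By induction, $\dim V_j\le(2+Bj)q^j$. Take $W=W_0+U_\ell+V_0+\dots+V_\ell$, again of dimension $O(\ell q^\ell)$. For $j<\ell$ and $\psi\in\Hs$,
\begin{equation}\label{eq:past}
\dist(\hat A_a\psi,V_{j+1})\le\dist(A_a\psi,V_{j+1})\le q^{-\theta j}\dist(\psi,V_j).
\end{equation}
The first inequality holds because $\Pi$ is a contraction that fixes $V_{j+1}$. For the second, write $\psi=v+e$ with $v\in V_j$ nearest to $\psi$, and apply Lemma \ref{lem:singular} to $\ind_ae$.

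Let $\phi\in\{1,f(s,\cdot)\}$. For $t<\ell$, iterating \eqref{eq:past} gives $\Delta_t(\phi)=0$. For $t\ge\ell$, split $u=u'u''$ with $|u''|=\ell-1$. Iterating \eqref{eq:past} from $\psi=\hat A_{u'}\phi$ gives
\[
\dist(A_a\hat A_u\phi,W)\le\delta_\ell\|\hat A_{u'}\phi\| .
\]
There are $q^\ell$ choices of $u''a$, so \eqref{eq:stable} yields $\Delta_t(\phi)\le bq^\ell\delta_\ell$. Hence $\Ab$ tracks $\lambda$ and $\tau(s,\cdot)$ with error $bq^\ell\delta_\ell^2=bq^{\ell-\theta\ell(\ell-1)}$. This is at most $\delta_*$ for some $\ell=\sqrt{\kappa\Lambda/\ln q}+O(1)$. Lemma \ref{lem:restart} gives the bound on $N(\M,s,\eps)$. \qed

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

Let $\theta=1/\kappa$, and let $\lambda$ be Lebesgue measure on $S=[0,1]^d$. Implied constants may depend on $q,d,c,C$ and $K$.

\smallskip
\noindent\emph{The model.}
Divide $S$ into $q$ equal slabs $S_a$, and fix two labels $a_0\ne a_1$. In the interior of each $S_a$ choose disjoint closed cubes $D_{a,j}$, for $j\ge0$, with sides $\Omega((j+1)^{-2})$. We define Lipschitz functions $b_v$, indexed by the words $v\in\Ob^*$, with mean zero, norm one and disjoint supports.
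\begin{itemize}
\item The function $b_\emptyset$ is non-negative on $D_{a_0,0}$, non-positive on $D_{a_1,0}$, and zero elsewhere. Put $\alpha=\langle b_\emptyset,\ind_{a_0}\rangle>0$.
\item For $j\ge1$, choose $q^{j-1}$ disjoint subcubes of $D_{a,j}$ with sides $\Omega((j+1)^{-2}q^{-j/d})$. They carry the functions $b_{au}$, $u\in\Ob^{j-1}$, which are rescaled copies of one fixed non-zero Lipschitz function with mean zero and support in the unit cube.
\end{itemize}
For $|v|=j$ we have $\sup|b_v|=O((j+1)^dq^{j/2})$, and $b_v$ has Lipschitz constant $O((j+1)^{d+2}q^{j/2+j/d})$.

Let $H^{(j)}$ be the Hartley matrix of order $m=q^j$, indexed by $\Ob^j$. Its entries are $m^{-1/2}(\cos+\sin)(2\pi ik/m)$ for $0\le i,k<m$. It is orthogonal, and its entries have absolute value at most $\sqrt2\,q^{-j/2}$. Define
\[
F_j(s,t)=\sum_{u,v\in\Ob^j}\sum_{a\in\Ob}H^{(j)}_{uv}\,b_{au}(s)\,b_v(t).
\]
At each point at most one term is non-zero. Hence $\sup|F_j|=O((j+1)^{2d}q^{j/2})$, and $F_j$ has Lipschitz constant $O((j+1)^{2d+2}q^{j/2+j/d})$ in each argument. Set
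\[
f(s,t)=1+\sum_{j\ge0}\gamma_j\big(F_j(s,t)+F_j(t,s)\big),\qquad\gamma_j=\beta\,(j+1)^{-2d-4}q^{-\theta j}.
\]
The series converges uniformly, and $\int f(s,t)\,\mathrm dt=1$. For a small enough constant $\beta>0$ we have $c\le f\le C$, and $f$ is $K$-Lipschitz in each argument when $\theta=\frac12+\frac1d$. The operator $T$ is self-adjoint. At the corner $s_0=0$ we have $f(s_0,\cdot)=1$.

\smallskip
\noindent\emph{Independent trace probabilities.}
Let $\psi_v(s)$ be the probability that the $|v|+1$ labels following that of $s$ spell $va_0$. Thus $\psi_\emptyset=T\ind_{a_0}$ and $\psi_{av}=T(\ind_a\psi_v)$. For $j\ge0$ put
\[
\mathcal Z_j=\spn\big(\{\ind_a,\ \ind_ab_\emptyset\mid a\in\Ob\}\cup\{b_v\mid1\le|v|\le j\}\big).
\]
This space is invariant under each $\ind_a$, and it is orthogonal to every $b_v$ with $|v|>j$. From the form of $f$ we get $T\mathcal Z_j\subseteq\mathcal Z_{j+1}$ and, for $|v|=j$,
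\begin{equation}\label{eq:raise}
Tb_v\in\gamma_j\sum_{u\in\Ob^j}\sum_aH^{(j)}_{uv}b_{au}+\mathcal Z_j .
\end{equation}
Put $\Gamma_j=\alpha\gamma_0\cdots\gamma_j$. We claim that there are orthogonal matrices $M^{(j)}$ with
\begin{equation}\label{eq:top}
\psi_v\in\Gamma_j\sum_{u\in\Ob^j}\sum_aM^{(j)}_{uv}b_{au}+\mathcal Z_j\qquad\text{for all }v\in\Ob^j .
\end{equation}
For $j=0$ this holds because $\psi_\emptyset=1/q+\alpha\gamma_0\sum_ab_a$. Given \eqref{eq:top}, we have $\ind_a\psi_v\in\Gamma_j\sum_uM^{(j)}_{uv}b_{au}+\mathcal Z_j$. Applying $T$ and using \eqref{eq:raise} proves the claim for $j+1$, with $M^{(j+1)}=H^{(j+1)}(I_q\otimes M^{(j)})$.

Projecting onto the functions $b_v$ with $|v|=\ell+1$, we conclude that
\begin{equation}\label{eq:gram}
\Big\|\sum_{v\in\Ob^\ell}y_v\psi_v\Big\|\ge\Gamma_\ell\qquad\text{whenever }\sum_vy_v^2=1 .
\end{equation}

\smallskip
\noindent\emph{All initial states.}
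Suppose that $N(\M,\eps)<q^\ell$, as witnessed by $\Ab$. There is a unit vector $y$ such that $\sum_vy_v\,\hat\mu_{\ell+1}^{\pi}(va_0)=0$ for every point mass $\pi$ on a state of $\Ab$, and hence for every distribution $\pi$. Taking $\pi=\pi_s$ and using \eqref{eq:guarantee} gives $|\sum_vy_v\psi_v(s)|\le2(\ell+1)\eps$ for all $s$. By \eqref{eq:gram},
\begin{equation}\label{eq:lowall}
\Gamma_\ell\le2(\ell+1)\eps .
\end{equation}

\smallskip
\noindent\emph{The initial state $s_0$.}
For $u,v\in\Ob^\ell$ put $G_{uv}=\langle\psi_u,\psi_v\rangle$. Since $T$ is self-adjoint,
\[
G_{uv}=\langle1,\ \ind_{a_0}T\ind_{u_\ell}T\cdots\ind_{u_1}T\psi_v\rangle .
\]
As $\tau(s_0,\cdot)=\lambda$, this is the probability that the $2\ell+3$ labels following that of $s_0$ have the form $a_0u_\ell\cdots u_1\ast v\,a_0$, where $\ast$ is arbitrary. These events are disjoint for distinct pairs $(u,v)$.

Suppose that $N(\M,s_0,\eps)<q^\ell$, and let $\hat G$ be the matrix of the same probabilities in a witnessing LMC. By \eqref{eq:guarantee}, $\sum_{u,v}|G_{uv}-\hat G_{uv}|\le2(2\ell+3)\eps$. Conditioning on the abstract state at position $\ast$ shows that $\hat G$ has rank less than $q^\ell$. For a unit vector $y$ in its kernel, \eqref{eq:gram} gives
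\begin{equation}\label{eq:lowone}
\Gamma_\ell^2\le y^\top Gy=y^\top(G-\hat G)y\le2(2\ell+3)\eps .
\end{equation}

\smallskip
\noindent\emph{Conclusion.}
We have $\ln(1/\Gamma_\ell)=\ell^2\ln q/(2\kappa)+O(\ell\ln\ell)$ as $\ell\to\infty$. Fix a large enough constant $b'$. For all small $\eps$, inequality \eqref{eq:lowall} fails at $\ell=\lfloor\sqrt{2\kappa\Lambda/\ln q}-b'\ln\Lambda\rfloor$, and \eqref{eq:lowone} fails at $\ell=\lfloor\sqrt{\kappa\Lambda/\ln q}-b'\ln\Lambda\rfloor$. In each case the number of states is therefore at least $q^\ell$, which gives the two stated bounds. \qed

\end{document}
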